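# How Many Providers Should a Spectrum Subsidy Fund?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsidies have been proposed as a way to make wireless providers share spectrum and to keep small providers in the market. In the subsidy game of Merwaday et al., each provider divides its grant among regions but charges one fee in all of them. It has not been determined how much welfare the government can secure in this game, or how many providers it should fund.

In this paper, we study the game with square-root utility, $K$ regions, at most $J$ providers, and no more outside calls than home calls. We consider large markets, in which first-best welfare exceeds the subsidy by a factor of at least $C\log^{3/2}K$ for a fixed constant $C$. With equal grants, the best policy falls short of the first best by a worst-case factor of
$$\Theta\Big(\sqrt{(\log K)/J+\log\log K}\Big).$$
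Thus a monopoly loses $\sqrt{\log K}$, about $\log K/\log\log K$ providers reduce the loss to $\sqrt{\log\log K}$, and further providers do not improve the order. Unequal grants cannot remove the loss, which remains at least of order $\sqrt{(\log K)/J}+(\log\log K/\log\log\log K)^{1/4}$. The bounds cover all mixed equilibria and all continuous penalty functions.

## I. Introduction

A regulator that subsidizes wireless networks must decide whether to concentrate its budget or divide it. Dividing it keeps several providers alive, but it may also pay for several weak networks where one strong network would serve customers better.

Merwaday, Yuksel, Quint, Güvenç, Saad and Kapucu [1] model this decision as a two-stage game. The government distributes a subsidy, and takes part of it back from providers that serve too few outside calls. Each provider then chooses regional investments and a single fee. One benefit claimed in [1] is that the government can use its grants to prevent monopolization.

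However, the government of [1] maximizes the utility that customers draw from signal quality. Fees are not deducted, and a second network in a region can only lower the best signal that a given sum buys there. The first best is a single network. Why, then, should this government ever fund a second provider?

The reason is the single fee. A monopolist gains nothing from quality above its fee, so it builds to one standard wherever it builds, whereas the first best gives cities better networks than villages. Competing providers can adopt different standards, but they can also duplicate one another. We determine how far the first effect can outweigh the second.

The paper proceeds as follows. Section II reviews earlier work, and Section III lists the contributions. Section IV describes the market. Section V defines equilibrium and makes four observations about it. Section VI states the theorems, Section VII concludes, and the appendices contain the proofs.

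## II. Related Work

The subsidy game was introduced in [2] and developed in [1], which has a later journal version [3]. In [1], the providers' strategies are approximated for two providers and two regions, and the existence of an optimal subsidy is argued from numerical evidence. To our knowledge, neither these papers nor their successors bound equilibrium welfare against the first best.

Valletti, Hoernig and Barros [4] study how a uniform pricing constraint affects the coverage of an incumbent and an entrant. Elliott et al. [5] weigh competition against economies of scale in mobile networks, and find that consumer surplus is highest with a moderate number of firms. Their reason for having several firms is lower prices, which our objective does not count.

The cost of a single price is well understood for one seller [6], [7]. Bergemann, Castro and Weintraub [7] exhibit a logarithmic loss using an equal-revenue instance, and Jin and Li [8] bound the loss from a short list of prices. Our dyadic grouping of regions and the example in Theorem 2 adapt standard devices of this literature. There, one seller assigns the prices to the buyers. Here, each price belongs to a different firm, which may invade the markets of the others. This is the source of the $\log\log K$ term.

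Dividing a budget among proportional contests goes back to Friedman [9], and the efficiency of proportional sharing is studied in [10], [11]. In those games a player does not set the value of its own prize, as it does here through its fee. Testing an equilibrium against a fixed family of deviations is the usual method for price-of-anarchy bounds [12].

## III. Contributions

Our first contribution is an explicit policy. We group the regions into population tiers and read off from the tiers how many providers to fund. We then prove a welfare guarantee for every mixed equilibrium (Theorem 1).

Our second contribution is a pair of impossibility results. With few providers, there are too few fees (Theorem 2). With many providers, a first-best division of the map can exist and still be far from every equilibrium (Theorem 3). The reason is that a provider with a substantial market share holds its fee up, which leaves room for others to enter its regions.

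In large markets, these results determine the order of the loss under equal grants for every $J$. Under arbitrary grants they determine it for $J\le\log K/\log\log K$, and leave a gap for larger $J$ (Theorem 4). The constants are not optimized, and the results concern orders of growth.

## IV. A Spectrum Market with Subsidy

We use the simplifications of [1, Sec. VI]: bandwidth is implicit, providers have no initial cash, and spending $s$ in a region gives utility $\gamma\sqrt s$ per call. We keep general numbers of regions and providers, and general penalty functions.

Throughout, $\|\cdot\|$ is the Euclidean norm, $v_T$ is $v$ with its entries outside $T$ set to zero, and $c,C$ are positive absolute constants.

**Table I. Notation**

| Symbol | Description |
|---|---|
| $n_k$, $I$ | Population of region $k$ (a positive real), total population |
| $\beta$, $\alpha$ | Home calls and outside calls per customer |
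| $\xi$, $b_j$ | Total subsidy, grant to provider $j$ |
| $v_{jk}$ | Quality of provider $j$ in region $k$, costing $v_{jk}^2$ |
| $f_j$ | Fee of provider $j$, in units of $\beta\gamma$ |
| $\sigma_{jk}$, $\tau_{jk}$ | Shares of subscribers and of outside calls |
| $\lambda$ | $\lceil\log_2(2K)\rceil$ |

### A. Customers' Problem

There are $K\ge2$ regions, and we assume $\alpha\le\beta$. As in [1], the number of outside calls placed in region $k$ is
$$o_k=\alpha n_k\sum_{k'\ne k}\frac{n_{k'}}{I-n_{k'}}.$$
Put $w_k=\beta\gamma n_k$ and $\omega_k=\gamma o_k$.

Provider $j$ offers the surplus $x_{jk}=(v_{jk}-f_j)_+$ in region $k$. The positive part is needed for the choice rule of [1] to define probabilities. Let $X_k=\sum_jx_{jk}$. The shares are
$$\sigma_{jk}=\frac{x_{jk}}{X_k},\qquad \tau_{jk}=\frac{v_{jk}}{\sum_l v_{lk}}.$$
When a denominator vanishes, a measurable and possibly random tie-breaking rule assigns nonnegative shares with sum at most one. We require only that $\sigma_{jk}=0$ whenever $v_{jk}<f_j$.

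### B. Provider $j$'s Problem

Provider $j$ chooses an *action* $(f_j,v_j)$ with $v_j\ge0$, $\|v_j\|^2\le b_j$ and $0\le f_j\le\sqrt{b_j}$. A higher fee would attract nobody. Its payoff is
$$f_j\sum_kw_k\sigma_{jk}+\Big(1-p_j\big(\textstyle\sum_k o_k\tau_{jk}\big)\Big)b_j-\|v_j\|^2. \tag{1}$$
The first term is its *revenue*. The penalty function $p_j$ is continuous with values in $[0,1]$, which includes the linear penalty of [1, Fig. 2]. Grants are *unconditional* if every $p_j$ is zero.

### C. Government's Problem

A *policy* funds at most $J$ providers with grants $b_j>0$, where $\sum_jb_j\le\xi$, and sets their penalty functions. The objective of [1] is
$$W=\mathbb E\sum_{j,k}(w_k\sigma_{jk}+\omega_k\tau_{jk})v_{jk}.$$
By Cauchy–Schwarz, its maximum over all policies and actions is
$$W^*=\|w+\omega\|\sqrt\xi,$$
attained by one network with $v$ proportional to $w+\omega$ and no fee.

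If no region holds more than half of the population, then $\omega_k\le2w_k$ for all $k$. Otherwise $\|\omega\|\le\gamma\alpha I\le2\max_kw_k$. In either case,
$$\|w\|\sqrt\xi\le W^*\le3\|w\|\sqrt\xi. \tag{2}$$

We call the market *large* if $W^*\ge10^5\lambda^{3/2}\xi$. Every market becomes large when its populations are multiplied by a sufficiently large number.

## V. Equilibrium of the Providers' Game

**Definition 1.** An *equilibrium* of a policy is a Nash equilibrium of (1) in mixed strategies, under some tie-breaking rule.

Equilibria exist by a theorem of Simon and Zame [13]. It states that if the action sets are compact metric spaces, and the payoff correspondence is bounded and upper hemicontinuous with nonempty convex compact values, then some Borel selection from it admits a mixed equilibrium. Here the admissible shares form a nonempty bounded correspondence with closed graph. Payoffs are continuous in actions and shares, and lotteries over shares make the values convex.

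Fix a profile of independent mixed strategies. Let $\rho_j>0$ be the supremum of the expected revenue that provider $j$ can earn against the others. We call $\epsilon_j=\rho_j/b_j$ its *return*. When discussing one provider, we drop $j$ and write $Y_k=X_k-x_k$. For a given action, $R$ is its expected revenue and $R_T$ is the part earned in the set of regions $T$.

**Definition 2.** A profile is *$\theta$-stable* if every provider almost surely uses an action with $R\ge\rho-\theta b$.

The last two terms of (1) sum to a number in $[-b,b]$, so every equilibrium is $2$-stable. Consequently, an equilibrium for the weights $\Lambda w$ is $(2/\Lambda)$-stable for the weights $w$.

Let $\phi(x,y)=x/(x+y)$, with $\phi(0,0)=1$. For any $f\ge0$ and $v\ge0$, affordable or not, put
$$\bar R(f,v)=f\sum_{k:\,v_k\ge f}w_k\,\mathbb E\,\phi(v_k-f,Y_k).$$
This is at least the actual revenue of an affordable action.

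**Observation 1:** *If $y=\|v\|^2/b$, then $\bar R(f,v)\le\rho\max(y,\sqrt y)$.*

We may assume $f>0$ and $y>0$. If $v$ is affordable, fees slightly below $f$ earn at least $\bar R(f,v)$ in the limit, so $\bar R(f,v)\le\rho$. In general, multiply $(f,v)$ by $\kappa=y^{-1/2}$ and use $\phi(\kappa x,Y)\ge\min(1,\kappa)\phi(x,Y)$. $\square$

Call region $k$ *wasteful* for an action if $\epsilon v_k^2>4fw_k$, and let $B$ be the set of such regions.

**Observation 2:** *In a $\theta$-stable profile, almost surely,*
$$\epsilon\|v_T\|^2\le2R_T+2\theta b\quad\text{for all }T,\qquad\text{and}\qquad \|v_B\|^2\le4\theta b/\epsilon. \tag{3}$$
*In an equilibrium with unconditional grants, $B$ is almost surely empty.*

Observation 1, applied to $v_{T^c}$, gives
$$\rho-\theta b-R_T\le\rho\sqrt{1-\|v_T\|^2/b}\le\rho-\epsilon\|v_T\|^2/2.$$
This is the first inequality. The second follows from it and $R_B\le f\sum_Bw_k\le\epsilon\|v_B\|^2/4$.

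Now suppose grants are unconditional and $s=\|v\|^2>0$. Optimality gives $R-s\ge\max(0,\rho-b)$, so $R/s\ge\epsilon$. The action also maximizes revenue among actions costing at most $s$. The argument above, with budget $s$ and $\theta=0$, therefore gives $\epsilon\|v_B\|^2\le2R_B\le\epsilon\|v_B\|^2/2$. $\square$

**Observation 3:** *For any provider $j$, any set $T$ of $m\ge1$ regions, and $z=\sqrt{b_j/(4m)}$,*
$$\frac1m\sum_{k\in T}w_k\,\mathbb E\frac1{X_k+z}\le4\epsilon_j. \tag{4}$$

Provider $j$ can offer quality $2z$ on $T$ at the fee $z$. Since $Y_k\le X_k$, this earns at least $z^2\sum_Tw_k\,\mathbb E[1/(X_k+z)]$. That amount cannot exceed $\rho_j=4mz^2\epsilon_j$. $\square$

**Observation 4:** *If no region holds more than half of the population, every $\theta$-stable profile satisfies*
$$W\le C\Big(\sum_j\rho_j+\theta\lambda\xi\Big).$$

The proof is in Appendix B.

## VI. Optimal Policies

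### A. What Competition Achieves

For $i\in\mathbb Z$, the *tier* $\mathcal K_i=\{k:2^i\le w_k<2^{i+1}\}$ has *weight* $2^i\sqrt{|\mathcal K_i|}$. List the tier weights as $a_1\ge a_2\ge\cdots$.

**Theorem 1.** *Give $\xi/t$ to each of $t$ providers. Suppose either that the grants are unconditional, or that $a_t^2\ge t\xi$ and the penalty functions are arbitrary. Then every equilibrium satisfies*
$$W\ge\frac{a_t\sqrt{t\xi}}{3000}-2\xi.$$

*Proof:* See Appendix A. $\square$

The policy is therefore to fund the number $t\le\min(J,\lambda)$ of providers that maximizes $\sqrt t\,a_t$. Let $A$ denote this maximum.

**Corollary 1.** *Put $Q=5+4\ln\lambda+4\lambda/J$.*

*(a) In a large market, this policy gives $W\ge cW^*/\sqrt Q$ in every equilibrium, for any penalty functions.*

*(b) In any market, suppose the government may also choose $\xi$ and makes its grants unconditional. Then it can ensure that $W-\xi$ is at least $c/Q$ times the first-best net surplus $\max_\xi(W^*-\xi)$ in every equilibrium.*

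*Proof:* See Appendix A. $\square$

### B. What No Policy Achieves

In the next two theorems, $\xi=1$.

**Theorem 2.** *Let $K\ge3$ and $w_k=\Lambda k^{-1/2}$, with $\Lambda\ge2\lambda$. Every equilibrium of every policy with at most $J$ providers satisfies*
$$W\le C\sqrt{J/\ln K}\;W^*.$$

*Proof:* See Appendix B. $\square$

If $\Lambda$ is a large power of two and $K\ge4$, this map has $\lfloor\log_4K\rfloor$ tiers of weight $\Lambda\sqrt3/2$. By Theorems 1 and 2, on the order of $\log K$ providers are then necessary and sufficient for a constant fraction of the first best. Competition beats monopoly by a factor of order $\sqrt{\log K}$, under an objective that ignores fees.

**Theorem 3.** *Let $L\ge16$, $D=L^{16}$ and $\Lambda\ge2L^7$. For $i=1,\dots,L$, let class $i$ consist of $D^{2i}$ regions with $w_k=\Lambda i^{-1/2}D^{-i}$. For any number of providers and any penalty functions, every equilibrium satisfies:*

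*(a) $W\le C(\ln L)^{-1/2}\,W^*$ if the grants are equal;*

*(b) $W\le C(\ln\ln L/\ln L)^{1/4}\,W^*$ for arbitrary grants.*

*Proof:* See Appendix C. $\square$

On this map, $L$ providers with suitable grants could attain $W^*$ exactly, each serving one class at one quality. The obstacle in Theorem 3 is purely strategic.

### C. The Worst-Case Loss

For a given market, take the largest ratio $W^*/W$ over the equilibria of a policy, and then the infimum over policies with at most $J$ providers. Let $\mathrm{Loss}(K,J)$ be the supremum of this quantity over large markets with at most $K$ regions. Define $\mathrm{Loss}^{=}(K,J)$ in the same way using only policies with equal grants.

**Theorem 4.** *For all sufficiently large $K$ and all $J\ge1$,*
$$\mathrm{Loss}^{=}(K,J)=\Theta\left(\sqrt{\frac{\log K}{J}+\log\log K}\right)$$
*and*
$$c\left[\sqrt{\frac{\log K}{J}}+\left(\frac{\log\log K}{\log\log\log K}\right)^{1/4}\right]\le\mathrm{Loss}(K,J)\le\mathrm{Loss}^{=}(K,J).$$
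*The same bounds hold if the government may select the best equilibrium.*

*Proof:* Corollary 1(a) gives the upper bound. The maps of Theorems 2 and 3 are large for sufficiently large $\Lambda$. The second map has at most $2L^{32L}$ regions, so we can take $L=\Theta(\log K/\log\log K)$, and then $\ln L=\Theta(\log\log K)$. The larger of the two resulting lower bounds is at least half their sum. All these bounds apply to every equilibrium. $\square$

## VII. Conclusion

In this paper, we have shown that the uniform fee gives the government of [1] a reason to fund several providers. Each provider concentrates on one standard of quality, so a map with many population tiers can need many providers. In large markets with equal grants, competition lowers the worst-case loss from $\sqrt{\log K}$ to $\sqrt{\log\log K}$. No choice of grants or penalties makes that loss bounded.

Two questions remain open. With unequal grants and unlimited providers, we have only placed the exponent of $\log\log K$ between $1/4$ and $1/2$. We also have no matching bounds for markets that are not large, where the sharing requirement can be a provider's main reason to invest.

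## Appendix A: Proof of Theorem 1 and Corollary 1

Assume $a=a_t>0$, since otherwise the theorem is trivial. Put
$$b=\xi/t,\qquad \epsilon=\min_j\epsilon_j,\qquad \zeta=\epsilon\sqrt b/a,$$
and let $\mathcal I$ index the $t$ heaviest tiers. Define the *footprint* of an action by
$$F=\sum_{i\in\mathcal I}\frac{\epsilon}{2^i|\mathcal K_i|}\sum_{k\in\mathcal K_i}x_k.$$
We show that almost every equilibrium action has $F\le\zeta+13\sqrt\zeta$. There are three kinds of region.

*Wasteful regions.* With unconditional grants there are none. Otherwise, two applications of Cauchy–Schwarz and (3) with $\theta=2$ bound their contribution by
$$\frac\epsilon a\sum_{i\in\mathcal I}\|v_{B\cap\mathcal K_i}\|\le\frac\epsilon a\sqrt{\frac{8tb}{\epsilon}}=\sqrt{\frac{8\zeta\sqrt{t\xi}}{a}}\le3\sqrt\zeta.$$
If $f=0$, every region with $x_k>0$ is wasteful and we are done. Assume $f>0$.

*Tiers with $2^i\le\epsilon f/\zeta$.* Their coefficients in $F$ are at most $\epsilon2^i/a^2\le\epsilon^2f/(\zeta a^2)$. Also $\sum_kx_k\le\sum_kv_k^2/f\le b/f$. These tiers contribute at most $\epsilon^2b/(\zeta a^2)=\zeta$.

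*The remaining regions.* Here $2^i>\epsilon f/\zeta$ and $x_k\le v_k\le\sqrt{8f2^i/\epsilon}$. Tier $i$ contributes at most $\sqrt{8\epsilon f/2^i}$. These terms sum to at most $\sqrt{8\zeta}/(1-2^{-1/2})\le10\sqrt\zeta$.

Now add the expected footprints of the $t$ providers and average over the $t$ tiers. Some $i\in\mathcal I$ satisfies $\epsilon\bar X/2^i\le\zeta+13\sqrt\zeta$, where $\bar X$ is the average of $\mathbb EX_k$ over $\mathcal K_i$.

Apply (4) to $T=\mathcal K_i$ and a provider with return $\epsilon$. Jensen's inequality gives $2^i/(\bar X+z)\le4\epsilon$. Since $\epsilon z/2^i\le\zeta/2$, we obtain
$$1\le6\zeta+52\sqrt\zeta,$$
so $\zeta\ge1/3000$. Subscribers never pay more than the quality they receive, so $W$ is at least the total expected revenue. Hence
$$W\ge\sum_j(\rho_j-2b)\ge\epsilon\xi-2\xi=\zeta a\sqrt{t\xi}-2\xi.$$
This proves Theorem 1. $\square$

For the corollary, let $i_0$ be the highest index of a nonempty tier. The tiers $i\le i_0-\lambda$ contribute at most $K4^{i_0-\lambda+1}\le a_1^2$ to $\|w\|^2$. Therefore
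$$\|w\|^2\le a_1^2+4\sum_{r\le\lambda}a_r^2.$$
For $r\le\lambda$ we have $a_r^2\le A^2/\min(r,J)$. This gives both $\|w\|^2\le QA^2$ and $\|w\|^2\le5\lambda A^2$.

In a large market, the second inequality and (2) give $A\ge12000\lambda\sqrt\xi$. Thus $a_t^2=A^2/t\ge t\xi$, and Theorem 1 yields $W\ge A\sqrt\xi/6000$. The first inequality and (2) now give (a).

For (b), take $\sqrt\xi=A/18000$. Then
$$W-\xi\ge A\sqrt\xi/3000-3\xi\ge cA^2,$$
while $\max_\xi(W^*-\xi)\le9\|w\|^2/4\le9QA^2/4$. $\square$

## Appendix B: Proof of Observation 4 and Theorem 2

Fix an action satisfying (3). For $i\in\mathbb Z$, define
$$T_i=\{k:2^i\le v_k<2^{i+1}\},\qquad y_i=\frac{\|v_{T_i}\|}{\sqrt b},\qquad G_i=\sum_{k\in T_i}w_kv_k\,\mathbb E\phi(v_k,Y_k).$$
When $v_k>0$, both $\sigma_k$ and $\tau_k$ are at most $\phi(v_k,Y_k)$. Since $\omega_k\le2w_k$, the action contributes at most $3\sum_iG_i$ to welfare.

On $T_i$, the fee $2^{i-1}$ is at least $v_k/4$ and leaves a surplus of at least $v_k/2$. Hence $\bar R(2^{i-1},v_{T_i})\ge G_i/8$, and Observation 1 gives
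$$G_i\le8\rho y_i. \tag{5}$$

Call $i$ *regular* if $2^{i+1}>f$ and $y_i\le32f2^{-i}$. The regular $y_i$ sum to at most $128$.

For an irregular $i$, either $R_{T_i}=0$, or $y_i>32f2^{-i}$ and
$$R_{T_i}\le f2^{-i}G_i\le\rho y_i^2/4.$$
Applying (3) to the union of the irregular $T_i$ shows that their $y_i^2$ sum to at most $4\theta b/\rho$.

The indices with $2^i\le\sqrt{b/K}$ have $y_i\le2^{i+1}\sqrt{K/b}$, and these sum to at most $4$. At most $\lambda$ other sets $T_i$ are nonempty. By Cauchy–Schwarz,
$$\sum_iy_i\le132+2\sqrt{\theta\lambda b/\rho}\le133+\theta\lambda b/\rho.$$
Combining this with (5) and summing over providers proves Observation 4. $\square$

For Theorem 2, divide the weights by $\Lambda$, which leaves $W/W^*$ unchanged. The profile is then $\theta$-stable with $\theta\lambda\le1$, and no region holds more than half of the population.

An action with $v_k\ge f$ in exactly $m\ge1$ regions has $f\le\sqrt{b/m}$. Its revenue is at most $f\sum_{k\le m}k^{-1/2}\le2\sqrt b$. Thus $\sum_j\rho_j\le2\sqrt J$, and Observation 4 gives $W\le C\sqrt J$. On the other hand, $W^*\ge\|w\|\ge\sqrt{\ln K}$. $\square$

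## Appendix C: Proof of Theorem 3

Divide the weights by $\Lambda$, so that the profile is $\theta$-stable with $\theta=L^{-7}$. Put $d_i=i^{-1/2}$ for all $i\ge1$, and $H=\sum_{i\le L}1/i$. On class $i$ the weight vector has norm $d_i$, so $W^*\ge\sqrt H$.

Observation 4 applies, and $\theta\lambda\le1$. It therefore suffices to prove that $\sum_j\rho_j\le C$ for equal grants, and that $\sum_j\rho_j\le C(H\ln H)^{1/4}$ in general.

### 1) Separating the classes

Fix a threshold $e_0\ge1$, and call provider $j$ *strong* if $\epsilon_j\ge e_0$. The other providers contribute at most $e_0$ to $\sum_j\rho_j$.

An action of a strong provider has *type* $i\in\{1,\dots,L\}$ if $D^{-i-1/2}<f\le D^{-i+1/2}$. Such an action *keeps* the non-wasteful regions of class $i$ in which $v_k\ge f$. An action with no type keeps nothing. We claim that
$$\mathbb E\sum_{j\text{ strong}}\ \sum_{k\text{ not kept by }j}w_k\sigma_{jk}v_{jk}\le4L^{-3}. \tag{6}$$

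By Cauchy–Schwarz and (3), the wasteful regions contribute at most $\sqrt H\sqrt{4\theta}\le2L^{-3}$.

In a non-wasteful region of class $i$ with $\sigma_{jk}>0$, we have $f\le v_k\le2\sqrt{fw_k}$. Hence $f\le4w_k\le D^{-i+1/2}$. If the region is not kept, then $f\le D^{-i-1/2}$, and so $v_k\le2D^{-i-1/4}$. Shares sum to at most one, so each class contributes at most $2D^{-1/4}=2L^{-4}$ in this way. This proves (6).

For an action with kept set $S$, define
$$\hat R=f\sum_{k\in S}w_k\mathbb E\sigma_k,\qquad \hat P=f\sum_{k\in S}w_k\mathbb E\sigma_k^2,\qquad \ell=\rho-\hat R\ge0,$$
where the expectations are conditional on the action. Stability and (6) give
$$\sum_{j\text{ strong}}\mathbb E\ell_j\le\nu,\qquad\text{where }\nu=5L^{-3}. \tag{7}$$

For any $i\ge1$, call a strong provider *eligible for $i$* if $\epsilon_j\sqrt{b_j}\le2d_i$. Let $e_i$ be the least return of an eligible provider, or $\infty$ if there is none. The sequence $e_i$ is nondecreasing. For $i\le L$, put
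$$M_i=\sum_{j\text{ eligible for }i}\rho_j\Pr(j\text{'s action has type }i).$$
An action of type $i$ has $\hat R\le d_i\sqrt b$. If its provider is not eligible, then $\rho\le2\ell$. The same holds for an action with no type. Hence
$$\sum_j\rho_j\le e_0+2\nu+\sum_{i\le L}M_i. \tag{8}$$

### 2) Two inequalities

The first lemma compares an incumbent's revenue with what a small entrant could earn. It allows for arbitrary mixing.

**Lemma 1.** *Let $y>0$ be a constant, and let $x\ge0$ and $\varphi$ be bounded random variables. Then*
$$\mathbb E\frac{\varphi x}{x+y}\le\frac14\,\mathbb E\frac1{x+y}\;\mathbb E(\varphi+x)^2.$$

*Proof:* Put $\mu=\mathbb E[1/(x+y)]$ and $p=x/(x+y)$. Pointwise,
$$\varphi p=(\varphi+x)p-xp\le\frac\mu4(\varphi+x)^2+\frac{p^2}\mu-xp.$$
As functions of $x$, the quantity $xp$ increases and $1/(x+y)$ decreases. Their product is $p^2$. Chebyshev's association inequality therefore gives $\mathbb Ep^2\le\mu\,\mathbb E[xp]$. $\square$

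The second lemma expresses that large shares lead to high fees.

**Lemma 2.** *For an action with a type and $0<\eta\le1/2$,*
$$\epsilon\sum_{k\in S}(v_k-\eta f)^2\le\Big(1-\eta+\frac52\eta^2\Big)\rho-\frac38\eta\hat P+\ell.$$

*Proof:* Let $\Gamma=\sum_S(f^2-x_k^2)$. Consider the fee $f'=(1+\eta)f$, with qualities $v'_k=v_k+\eta(f-x_k)$ on $S$ and zero elsewhere. The surplus on $S$ becomes $(1-\eta)x_k$, and
$$y:=\|v'\|^2/b\le1+\eta^2+2\eta\Gamma/b.$$
On $S$ we have $\phi((1-\eta)x_k,Y_k)\ge(1-\eta)(\sigma_k+\eta\sigma_k^2)$. Hence
$$r:=\frac{\bar R(f',v')}\rho\ge(1-\eta^2)\frac{\hat R+\eta\hat P}\rho\ge1+\frac{3\eta\hat P}{4\rho}-\eta^2-\frac\ell\rho.$$
Observation 1 and $\sqrt y\le(1+y)/2$ imply $y-1\ge\min\{r-1,\,2(r-1)\}$. Therefore
$$y-1\ge\frac{3\eta\hat P}{4\rho}-2\eta^2-\frac{2\ell}\rho.$$
Comparing the two bounds on $y$ gives
$$\epsilon\eta\Gamma\ge\frac38\eta\hat P-\frac32\eta^2\rho-\ell.$$
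Finally, $2fv_k=v_k^2+f^2-x_k^2$ on $S$. Thus $\sum_S(v_k-\eta f)^2\le(1-\eta+\eta^2)b-\eta\Gamma$, and the lemma follows. $\square$

### 3) The revenue of one class

**Lemma 3.** *Suppose $i\le L$ and $e_i<\infty$. Then $M_i\le8d_i^2/e_i+2\nu$. Moreover, for every provider $h$ with $\epsilon_h\ge e_i$,*
$$M_i\le C\frac{d_i^2}{e_i}\left[\Big(1-\frac{e_i}{\epsilon_h}\Big)^{1/2}+\Big(\frac{\epsilon_h\sqrt{b_h}}{d_i}\Big)^{1/3}\right]+C\nu^{1/3}.$$

*Proof:* Write $M,d,e$ for $M_i,d_i,e_i$, and assume $M>2\nu$, since otherwise both claims hold. Use the notation
$$\langle Z\rangle=\sum_{j\text{ eligible for }i}\mathbb E\big[Z_j\,\mathbf 1\{j\text{'s action has type }i\}\big].$$
Then $\langle\rho\rangle=M$ and $\langle b\rangle\le M/e$. By (7), $\langle\hat R\rangle\ge M-\nu\ge M/2$. Put $P=\langle\hat P\rangle\le M$ and $q=eM/d^2$.

Apply Hölder's inequality to the identity $wf\sigma=(wf\sigma^2)^{1/3}(f^2)^{1/3}(w^2\sigma)^{1/3}$. Since $\sum_Sf^2\le b$ and shares sum to at most one, we get $\langle\hat R\rangle^3\le P\,(M/e)\,d^2$. Hence
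$$P\ge qM/8,\qquad q\le8. \tag{9}$$
This proves the first claim, and also the second when $\epsilon_h>2e$. From now on, write $\epsilon_h=(1+g)e$ with $0\le g\le1$.

We next use provider $h$ as a potential entrant. By (4), among any $m$ regions there is one with $w_k\mathbb E[1/(X_k+z)]\le4\epsilon_h$ at $z=\sqrt{b_h/(4m)}$. Apply this to the whole class, remove that region, and repeat. This assigns a number $z_k>0$ to each region of the class, with
$$w_k\,\mathbb E\frac1{X_k+z_k}\le4\epsilon_h,\qquad\sum_kw_kz_k\le d\sqrt{b_h}. \tag{10}$$

The identity $\sigma_{jk}X_k=x_{jk}$ gives
$$\sigma_{jk}=\frac{x_{jk}}{X_k+z_k}+\frac{\sigma_{jk}z_k}{X_k+z_k}.$$
In a region kept by an eligible provider, $f\le4w_k/e$. By (10), the second term therefore contributes at most $16(1+g)\sum_kw_kz_k\le32d\sqrt{b_h}$ to $\langle\hat R\rangle$.

For the first term, fix an eligible provider, a region $k$ of the class, and $0<\eta\le1/2$. Condition on $Y_k$, which is independent of this provider's action. Apply Lemma 1 with $y=Y_k+z_k$, taking $\varphi=(1-\eta)f$ if $k$ is kept and $\varphi=-x_k$ otherwise. Averaging over $Y_k$ and using (10), we obtain
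$$(1-\eta)\,\mathbb E\Big[\mathbf 1_{k\in S}\frac{w_kfx_k}{X_k+z_k}\Big]\le\epsilon_h\,\mathbb E\big[\mathbf 1_{k\in S}(v_k-\eta f)^2\big]+\mathbb E\big[\mathbf 1_{k\notin S}\,w_k\sigma_kv_k\big].$$

Sum over the regions of the class and the eligible providers. By (6), the last terms total at most $\nu$. Using $\epsilon_h\le(1+g)\epsilon_j$, Lemma 2 and (7), we find
$$(1-\eta)\big(M-\nu-32d\sqrt{b_h}\big)\le(1+g)\Big[\Big(1-\eta+\frac52\eta^2\Big)M-\frac38\eta P+\nu\Big]+\nu.$$
Consequently,
$$\frac38\eta P\le(g+5\eta^2)M+32d\sqrt{b_h}+4\nu.$$
Take $\eta=q/200$ and use (9). The result is
$$10^{-4}q^2M\le gM+32d\sqrt{b_h}+4\nu.$$

One of the three terms on the right is at least a third of the left side. Since $M=qd^2/e$ and $d^2/e\le1$, the three cases give, respectively,
$$q\le C\sqrt g,\qquad q^3\le Ce\sqrt{b_h}/d,\qquad M^3\le C\nu.$$
The second claim follows from $g\le2(1-e/\epsilon_h)$ and $e\le\epsilon_h$. $\square$

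### 4) Summing over the classes

The error terms of Lemma 3 total at most $CL\nu^{1/3}\le C$. Also, $M_i=0$ when $e_i=\infty$.

*Equal grants.* Let the common grant be $b$, and take $e_0=1$. If no provider is strong, (8) already gives the bound. Otherwise, let $h$ be a strong provider with the least return $e$. Then $e_i=e$ for $i\le4/(e^2b)$, and $e_i=\infty$ for larger $i$. Lemma 3 gives
$$\sum_iM_i\le C+Ce^{-2/3}b^{1/6}\sum_{i\le4/(e^2b)}i^{-5/6}\le C+\frac Ce.$$
By (8), $\sum_j\rho_j\le C$. This proves (a).

*Arbitrary grants.* Put $N=\lceil H\rceil^3$ and $u_i=1/e_i$. The sequence $u_i$ is nonincreasing and at most $1/e_0$.

If $e_{iN}<\infty$, apply Lemma 3 to class $i$ with a provider $h$ that is eligible for $iN$ and has return $e_{iN}$. Its eligibility gives $\epsilon_h\sqrt{b_h}/d_i\le2N^{-1/2}$. If $e_{iN}=\infty$, use the first claim of Lemma 3 instead. In both cases,
$$M_i\le\frac Ci\Big[\sqrt{u_i(u_i-u_{iN})}+u_iN^{-1/6}\Big]+C\nu^{1/3}.$$
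The differences telescope:
$$\sum_{i\le L}\frac{u_i-u_{iN}}i\le\sum_{r\ge1}(u_r-u_{r+1})\sum_{r/N<i\le r}\frac1i\le\frac{1+\ln N}{e_0}.$$
Cauchy–Schwarz and (8) now give
$$\sum_j\rho_j\le e_0+C+\frac C{e_0}\Big[\sqrt{H(1+\ln N)}+HN^{-1/6}\Big]\le e_0+C+\frac{C\sqrt{H\ln H}}{e_0}.$$
Choosing $e_0=(H\ln H)^{1/4}\ge1$ proves (b). $\square$
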